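\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\W}{\mathcal W}
\newcommand{\Lc}{\mathcal L}
\newcommand{\ii}{{\rm i}}

\title{A classification of the analytic, pairwise dependent toroidal distributions with Wehrly--Johnson marginals and conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wehrly--Johnson construction joins two circular marginals through an arbitrary binding density. We ask which distributions of $d\geq3$ angles have this form for every pair, both marginally and conditionally on any set of the other angles. We give the complete answer for positive real-analytic densities under which no two angles are independent. Although no parametric form is assumed, the binding density of every bivariate marginal must be wrapped Cauchy, up to a common $N$-fold repetition, and the dependence parameters must be of the form $\exp(-|t_i-t_j|)$. The joint distributions form one series, which exists in every dimension and has an explicit density and normalizing constant, and two exceptional families, which exist only in dimensions five and six. In particular, under the same assumptions, the trivariate wrapped Cauchy copula of Kato, Ley, Loizidou and Mardia is, up to rotations and repetition, the only trivariate copula that depends on differences of angles and has Wehrly--Johnson conditionals.
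\end{abstract}

\section{Introduction}\label{sec:intro}

Many datasets record several angles at once, for example the torsion angles of neighbouring amino acids or the directions of wind and waves. For two angles, a standard model is that of Wehrly and Johnson \cite{WJ80}, studied as a copula in \cite{JPK15}. It leaves three circular densities free: the two marginals and a \emph{binding density}, which governs the dependence. Von Mises \cite{SJ05} and wrapped Cauchy \cite{K09,KP15} binding densities are both in use.

Much less is understood beyond two angles. The latent variable copulas of \cite{JPK15,CLC26} and the projected normal copula of \cite{TPN25} exist in every dimension and have Wehrly--Johnson bivariate marginals, but they are not designed to keep this form under conditioning. The trivariate wrapped Cauchy copula (TWCC) of Kato, Ley, Loizidou and Mardia \cite{KLLM24}, equipped with general marginals in \cite{LLKM25}, does keep it. Its density is proportional to
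\begin{equation}\label{eq:twcc}
|\phi_1e^{\ii u_1}+\phi_2e^{\ii u_2}+\phi_3e^{\ii u_3}|^{-2},
\end{equation}
and its authors ask for an extension to any dimension. Their example raises a wider question. Could another binding density have done the same, and what are \emph{all} the distributions whose pairs are of Wehrly--Johnson form however one conditions? Equivalently, which distributions are Wehrly--Johnson vines \cite{BC02}, not necessarily simplified, for every vine structure? This is a problem of conditional specification \cite{ACS99}, with an infinite-dimensional family of permitted conditionals.

In this paper we solve it for positive real-analytic densities with no independent pair. Under these two assumptions, and for $d\geq3$, we show the following.
\begin{itemize}
\item[(i)] The binding densities of the bivariate marginals are wrapped Cauchy densities in $Nu$, for one integer $N\geq1$. Their parameters are $\rho_{ij}=\exp(-|t_i-t_j|)$ for some points $t_1,\ldots,t_d$ on a line.
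\item[(ii)] Apart from its univariate marginals, the joint distribution depends on finitely many parameters and on one circular density, which affects no lower-dimensional marginal.
\item[(iii)] The solutions consist of a series with explicit densities, one exceptional family for $d=5$ and one for $d=6$.
\end{itemize}
No Cauchy form, M\"obius structure or rotation invariance is assumed.

Our explicit densities use known algebra. They are built from the Vandermonde determinants of skew polynomial rings \cite{LL88}, whose monomials $1,w,|w|^2,w|w|^2,\ldots$ also appear in \cite{HP11}. The substitution \eqref{eq:prime} comes from the product formula of \cite{LL88} and is, up to conventions, Adler's recutting of polygons \cite{A93,I22}. We prove all the identities that we need.

The paper proceeds as follows. Section~\ref{sec:wj} defines the class under study. Section~\ref{sec:tri} treats three angles and proves (i). Section~\ref{sec:con} constructs the series and the two exceptional families. Section~\ref{sec:class} proves our main result, Theorem~\ref{thm:main}, which says that nothing else exists. Section~\ref{sec:disc} is a short discussion.

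\section{Wehrly--Johnson distributions and their multivariate versions}\label{sec:wj}

Let $\T=\mathbb R/2\pi\mathbb Z$. Densities and integrals refer to the uniform \emph{probability} measure on $\T^d$. A distribution function of a circular density $f_1$ is a map $F_1:\T\to\T$ with $F_1'=f_1$. A bivariate density is \emph{Wehrly--Johnson} (WJ) with sign $q=\pm1$ and binding density $g$ if
\begin{equation}\label{eq:wj}
f(u_1,u_2)=g\{F_1(u_1)-qF_2(u_2)\}f_1(u_1)f_2(u_2),
\end{equation}
where $f_1,f_2$ are its marginals. For a density $f$ on $\T^d$ we write $f_S$ for the marginal of the coordinates in $S$, $f_{-i}$ for the marginal omitting $u_i$, and $p_i=f/f_{-i}$ for the conditional density of $u_i$ given the rest.

For $d\geq2$, let $\W_d$ be the set of positive real-analytic densities on $\T^d$ such that
\begin{itemize}
\item[(W1)] for every pair $\{i,j\}$, every set $K$ of other indices (possibly empty) and every $u_K$, the conditional distribution of $(U_i,U_j)$ given $U_K=u_K$ is WJ;
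\item[(W2)] no two coordinates are independent.
\end{itemize}
In (W1) the sign, the marginals and the binding density may all depend on $u_K$.

By a \emph{change of coordinates} we mean an analytic diffeomorphism of $\T$ applied to each coordinate, reflections included. Such changes preserve $\W_d$. Since (W1) and (W2) concern only the copula, our results apply whenever the copula density is positive and analytic. The word \emph{generic} means ``in a dense open set''.

The \emph{$N$-fold wrapped Cauchy} densities are
\[
|1-|\mu|^2|\,/\,|1+\mu e^{\ii Nu}|^2,\qquad \mu\in\C,\ |\mu|\neq1 .
\]
They are the positive densities whose reciprocals lie in the span of $1,\cos Nu,\sin Nu$. A diffeomorphism $F$ of $\T$ is called \emph{$N$-M\"obius} if $e^{\ii NF(u)}$ is a M\"obius function of $e^{\ii Nu}$. These maps form a group. Its orientation-preserving elements are the distribution functions of the $N$-fold wrapped Cauchy densities, so the group preserves this family; see \cite{MCC96}.

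\begin{lem}\label{lem:crit}
A positive analytic density on $\T^2$ is WJ with sign $q$ if and only if $\partial_1p_2+q\,\partial_2p_1=0$. It has both signs if and only if its coordinates are independent.
\end{lem}

\begin{proof}
Write $f=c(F_1,F_2)f_1f_2$. Then $\partial_1p_2+q\,\partial_2p_1=(\partial_1c+q\,\partial_2c)f_1f_2$, which vanishes exactly when $c(x,y)$ is a function of $x-qy$.
\end{proof}

We say that an analytic map $\Lambda:\T^d\to\T$ is a \emph{link} of $f$, with signs $\varepsilon_i=\pm1$, if
\begin{equation}\label{eq:link}
\partial_i\Lambda=\varepsilon_ip_i\quad(1\leq i\leq d),\qquad\text{that is,}\qquad d\Lambda=f\sum_{i}\frac{\varepsilon_i\,du_i}{f_{-i}} .
\end{equation}
A link is a diffeomorphism in each variable separately. Its level sets are therefore graphs over $\T^{d-1}$, and so are connected. Fixing some coordinates gives a link of the conditional distribution.

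\begin{lem}\label{lem:link}
\begin{enumerate}
\item[(i)] Every $f\in\W_d$ has a link. For $|K|\leq d-2$ and generic $u_K$, the conditional density given $U_K=u_K$ belongs to $\W_{d-|K|}$.
\item[(ii)] If a positive analytic density $f$ has a link, then $(U_i,U_j)$ given all other coordinates is WJ with sign $-\varepsilon_i\varepsilon_j$. If moreover $d\geq3$ and all $f_{-i}\in\W_{d-1}$, then $f\in\W_d$.
\item[(iii)] If $f$ has a link $\Lambda$ and $h$ is a positive analytic circular density, then $f\,h(\Lambda)$ is a density with a link and with the same marginals $f_{-i}$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (ii) follows from Lemma~\ref{lem:crit}. For (iii), note that $\int h(\Lambda)p_i\,du_i=1$ and that $H\circ\Lambda$ is a link when $H'=h$.

We prove (i). By (W1), the product of the two analytic functions $\partial_ip_j\pm\partial_jp_i$ vanishes. Hence there is a constant sign $q_{ij}$ with
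\begin{equation}\label{eq:qij}
\partial_ip_j+q_{ij}\,\partial_jp_i\equiv0 .
\end{equation}
Call $i,j$ \emph{adjacent} if $\partial_i\partial_j\log f\not\equiv0$. For a non-adjacent pair either sign may be chosen.

\emph{Claim: if $1,2$ are adjacent and $q_{12}q_{13}q_{23}=1$, then $3$ is adjacent to neither.} A reflection changes two of these signs, so we may take all three equal to $1$. Then
\[
\partial_1\partial_2p_3=-\partial_1\partial_3p_2=\partial_2\partial_3p_1=-\partial_1\partial_2p_3,
\]
so $\partial_1\partial_2p_3=0$. Fix generic $u_3,\ldots,u_d$ and reparametrize $u_1,u_2$ so that their conditional marginals at this value are uniform. On this slice $p_1=p_2=g(u_1-u_2)$ with $g$ non-constant. Since $p_2/p_1=f_{-1}/f_{-2}$, there are functions $\alpha,\beta$ with $\partial_3\log(p_2/p_1)=\beta(u_1)-\alpha(u_2)$ on the slice. Thus
\begin{equation}\label{eq:killing}
g(u_1-u_2)\{\beta(u_1)-\alpha(u_2)\}=\partial_3p_2-\partial_3p_1=\partial_1p_3-\partial_2p_3 .
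\end{equation}
The right side is a function of $u_1$ minus a function of $u_2$. Its Fourier coefficients of orders $(j+l,-j)$ and $(j,-j-l)$ therefore vanish for $j,l\geq1$. Denoting Fourier coefficients by subscripts, we get $g_j\beta_l=g_{j+l}\alpha_l$ and $g_j\alpha_{-l}=g_{j+l}\beta_{-l}$, whence
\[
|g_j|(|\alpha_l|+|\beta_l|)=|g_{j+l}|(|\alpha_l|+|\beta_l|).
\]
As $g_j\to0$ and some $g_j$ is non-zero, $\alpha$ and $\beta$ are constant. Averaging \eqref{eq:killing} over $u_2$ shows that $\partial_1p_3$ is constant on the slice, hence zero by periodicity. Likewise $\partial_2p_3=0$. By continuity both hold everywhere, which proves the Claim.

If $2$ were adjacent to both members of a non-adjacent pair $1,3$, we could choose $q_{13}$ so as to contradict the Claim. So the adjacency graph is a disjoint union of complete graphs, and $\log f$ is a sum of functions of the corresponding groups of coordinates. By (W2) there is only one group. The Claim now gives $q_{ij}q_{ik}q_{jk}=-1$ for every triple, so $q_{ij}=-\varepsilon_i\varepsilon_j$ with $\varepsilon_1=1$ and $\varepsilon_j=-q_{1j}$. By \eqref{eq:qij} the form $\sum\varepsilon_ip_i\,du_i$ is closed. Its periods around the coordinate circles are $\pm2\pi$, so it is the differential of a link.

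Finally, apply this argument to $f_{K\cup\{i,j\}}$. It shows that $i,j$ are adjacent for this marginal. By analyticity they are dependent given generic $u_K$.
\end{proof}

\section{Three angles force the wrapped Cauchy distribution}\label{sec:tri}

For $d=2$ the binding density is arbitrary. This freedom disappears as soon as a third angle is present.

\begin{thm}\label{thm:tri}
Let $f\in\W_3$ have uniform marginals. Reflect $u_2,u_3$ if necessary so that $f_{12}$ and $f_{13}$ have sign $+1$, and let $\varepsilon_k$ be the signs of a link. Then there are an integer $N\geq1$, angles $\mu_k$ and non-zero reals $s_k$ of sign $\varepsilon_k$ such that, for each cyclic permutation $(i,j,k)$ of $(1,2,3)$,
\begin{equation}\label{eq:pairs}
f_{ij}(u_i,u_j)=\frac{\sinh|s_k|}{\cosh s_k-\cos\{N(u_i-u_j)-\mu_k\}},
\end{equation}
where $s_1+s_2+s_3=0$ and $\mu_1+\mu_2+\mu_3\equiv0\pmod{2\pi}$.
\end{thm}

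\begin{proof}
Put $r_k=\varepsilon_k/f_{ij}$. By \eqref{eq:link} the form $\omega=\sum r_k\,du_k$ satisfies $\omega\wedge d\omega=0$, that is,
\begin{equation}\label{eq:frob}
r_1(\partial_2r_3-\partial_3r_2)+r_2(\partial_3r_1-\partial_1r_3)+r_3(\partial_1r_2-\partial_2r_1)=0 .
\end{equation}
Here $r_1=\alpha(u_2\pm u_3)$, $r_2=\beta(u_3-u_1)$ and $r_3=\gamma(u_1-u_2)$, where $\alpha,\beta,\gamma$ are non-constant and nowhere zero.

Suppose that $r_1=\alpha(u_2+u_3)$. The three arguments then vary independently, and \eqref{eq:frob} reads $\alpha'(\beta-\gamma)=\beta'(\alpha+\gamma)+\gamma'(\alpha+\beta)$. Evaluate $\alpha$ at a critical point. Evaluate $\gamma$ at its maximum or its minimum, chosen so that $\alpha+\gamma\neq0$. This gives $\beta'\equiv0$, a contradiction.

Hence $r_1=\alpha(u_2-u_3)$, and \eqref{eq:frob} becomes the symmetric equation
\[
\alpha'(\beta+\gamma)+\beta'(\gamma+\alpha)+\gamma'(\alpha+\beta)=0
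\]
for arguments $x$, $y$ and $-x-y$. The coefficient of $e^{\ii(jx-ny)}$ gives
\begin{equation}\label{eq:fourier}
(j-n)\alpha_j\overline{\beta_n}+(j+2n)\alpha_{j+n}\gamma_n-(2j+n)\overline{\beta_{j+n}\gamma_j}=0 .
\end{equation}
Take $n=0$, multiply by $\overline{\alpha_j}$ and use the symmetry. For $j\geq1$ we find
\begin{equation}\label{eq:three}
(\beta_0+\gamma_0)|\alpha_j|^2=(\gamma_0+\alpha_0)|\beta_j|^2=(\alpha_0+\beta_0)|\gamma_j|^2=2\,\overline{\alpha_j\beta_j\gamma_j}.
\end{equation}
If one of the three sums in brackets vanished, all would, because the functions are non-constant. Then $\alpha_0=0$, which is impossible. So $\alpha_j,\beta_j,\gamma_j$ are all zero or all non-zero. In the latter case \eqref{eq:three} gives $4|\alpha_j|^2=|(\gamma_0+\alpha_0)(\alpha_0+\beta_0)|$. As $\alpha_j\to0$, this occurs for only finitely many $j$. Let $N$ be the largest. Then \eqref{eq:fourier} with $n=N$ gives $\alpha_j=0$ for $0<j<N$. Only the frequency $N$ remains, and \eqref{eq:pairs} follows.

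Now $\alpha_0=\coth s_1$ and $\alpha_N=-e^{-\ii\mu_1}/(2\sinh s_1)$, and similarly for $\beta$ and $\gamma$. With $\mu=\mu_1+\mu_2+\mu_3$, equation \eqref{eq:three} at the frequency $N$ says that $\sinh(s_i+s_j)=-e^{\ii\mu}\sinh s_k$ for each $k$. So $e^{\ii\mu}=\pm1$. The value $-1$ would give $s_k=s_i+s_j$ for each $k$, and then all $s_k=0$. Hence $e^{\ii\mu}=1$ and $s_1+s_2+s_3=0$.
\end{proof}

The density \eqref{eq:pairs} is an $N$-fold wrapped Cauchy copula with parameter $\rho_{ij}=e^{-|s_k|}$. Two consequences hold for every $f\in\W_3$, in any coordinates:
\begin{itemize}
\item[(C1)] the signs of the three bivariate marginals have product $+1$;
\item[(C2)] the bivariate marginals determine the signs of a link up to a common factor, because the $s_k$ of largest modulus has sign opposite to the other two.
\end{itemize}
They lead to the next two results, which hold in every dimension.

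\begin{prop}\label{prop:line}
Let $f\in\W_d$, $d\geq3$, have uniform marginals. After rotating and reflecting the coordinates, there are $N\geq1$ and distinct $\lambda_1,\ldots,\lambda_d>0$ such that
\begin{equation}\label{eq:w}
f_{ij}=\frac{|\lambda_i-\lambda_j|}{|w_i-w_j|^2}\quad\text{for all }i\neq j,\qquad\text{where } w_i=\sqrt{\lambda_i}\,e^{\ii Nu_i}.
\end{equation}
Thus $\rho_{ij}=\exp(-|t_i-t_j|)$ with $\lambda_i=e^{2t_i}$.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:tri} all pairs share one $N$. Reflect and rotate each $u_i$, $i\geq2$, so that $f_{1i}$ has sign $+1$ and zero phase. By Theorem~\ref{thm:tri} the same then holds for all pairs.

Put $\delta_{ij}=-\log\rho_{ij}>0$, and say that $l$ lies between $i$ and $j$ if $\delta_{ij}=\delta_{il}+\delta_{lj}$. In each triple exactly one index lies between the others. By Theorem~\ref{thm:tri} and Lemma~\ref{lem:link}(ii), the distribution of $(U_i,U_j)$ given generic $u_l$ has sign $-1$ exactly when $l$ lies between $i$ and $j$. Apply (C1) to $(U_i,U_j,U_k)$ given generic $u_l$. It shows that $l$ lies between an even number of the three pairs in $\{i,j,k\}$.

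Choose $a,b$ with $\delta_{ab}$ maximal. Then $a$ lies between no pair containing $b$. By the parity just proved, it lies between no pair at all. Hence $\delta_{ij}=|t_i-t_j|$ with $t_i=\delta_{ai}$ and $t_a=0$.
\end{proof}

\begin{prop}\label{prop:unique}
Let $f,f_0\in\W_d$, $d\geq3$, have the same $(d-1)$-variate marginals, and let $\Lambda$ be a link of $f_0$. Then $f=f_0\,h(\Lambda)$ for a positive analytic circular density $h$.
\end{prop}

\begin{proof}
Let $\tilde\Lambda$ be a link of $f$. Apply (C2) to each triple of coordinates, given generic values of the others. It shows that the two links have the same signs, after replacing $\tilde\Lambda$ by $-\tilde\Lambda$ if necessary. By \eqref{eq:link}, $d\tilde\Lambda=(f/f_0)\,d\Lambda$. The level sets of $\Lambda$ are connected, so $\tilde\Lambda=H\circ\Lambda$ for an analytic diffeomorphism $H$. Take $h=H'$.
\end{proof}

\section{Construction of the solutions}\label{sec:con}

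Fix $N\geq1$ and distinct $\lambda_i>0$, and let $w_i$ be as in \eqref{eq:w}. Write $\Pi_S=\prod_{i\in S}\lambda_i$, with $\Pi$ the full product and $\Pi_{-i}=\Pi/\lambda_i$. A polynomial $X(w_1,\ldots,w_d)$ is called \emph{admissible} if it has degree at most one in each variable and no zero on the torus $\{|w_i|^2=\lambda_i\}$. Put $X^*=w_1\cdots w_d\overline X$. For $\eta\in\C$ with $|\eta|^2\Pi\neq1$, let
\[
\Lc(X,\eta)\ \text{ be the density on $\T^d$ proportional to }\ |X+\eta X^*|^{-2},
\]
and set $\Lc(X,\infty)=\Lc(X,0)$.

\begin{lem}\label{lem:adm}
Let $X$ be admissible. Then $\Lc(X,0)$ has a link $\Lambda$ with $e^{\ii N\Lambda}=X^*/(\sqrt\Pi\,X)$, which is $N$-M\"obius in each variable. The densities $\Lc(X,\eta)$ are exactly the densities $\Lc(X,0)\,h(\Lambda)$ with $h$ an $N$-fold wrapped Cauchy density. Moreover, for finite $\eta$,
\begin{equation}\label{eq:tilt}
\int|X+\eta X^*|^{-2}du_i=\frac{1}{|1-|\eta|^2\Pi|}\int|X|^{-2}du_i .
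\end{equation}
\end{lem}

\begin{proof}
Write $X=a+be^{\ii Nu_i}$ with $a,b$ free of $u_i$. The function $|a|^2-|b|^2$ never vanishes, so it has a constant sign $\varepsilon_i$. Since $\int|X|^{-2}du_i=1/||a|^2-|b|^2|$,
\[
\tfrac1N\,\partial_i\arg(X^*/X)=(|a|^2-|b|^2)/|X|^2=\varepsilon_ip_i .
\]
This gives the link. The rest follows from $|X+\eta X^*|=|X|\,|1+\eta\sqrt\Pi\,e^{\ii N\Lambda}|$ and Lemma~\ref{lem:link}(iii).
\end{proof}

It follows that $\eta$ and $1/(\bar\eta\Pi)$ give the same density $\Lc(X,\eta)$, and that no third value does. We call these two points of $\C\cup\{\infty\}$ the \emph{labels} of the density.

\subsection{A series in every dimension}

Put $w^{[j]}=|w|^j$ for even $j$ and $w^{[j]}=|w|^{j-1}w$ for odd $j$. Then $(vw)^{[j]}=v^{[j]}w^{[j]}$ and $w^{[j+1]}=w\,\bar w^{[j]}$. For $a\leq b\leq a+d$ let $D(a,b)$ be the determinant of the $d\times d$ matrix $(w_i^{[j]})$, where $j$ runs increasingly through $\{a,\ldots,a+d\}\setminus\{b\}$. For other $b$ put $D(a,b)=0$. For $m\in\C$ define
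\begin{equation}\label{eq:P}
A=\det\bigl(1,\,w_i,\,\lambda_i,\,\lambda_iw_i,\ldots,w_i^{[d-1]}\bigr)_{1\leq i\leq d},\qquad
P=\sum_{j=0}^d\bar m^{[j]}\,D(j-1,2j-1).
\end{equation}
For fixed $\lambda_i$, both have degree at most one in each $w_i$. Both are alternating in the indices, and $P=A$ when $m=0$. We write $A_S,P_S$ for the same expressions formed from the variables in $S$, with $A_\emptyset=A_\emptyset^*=1$.

To condition on $w_1=w$ we use the new variables
\begin{equation}\label{eq:prime}
w_i'=w_i\,\frac{\bar w_i-\bar w}{w_i-w}=\frac{\lambda_i-\bar ww_i}{w_i-w}=\sqrt{\lambda_i}\,e^{\ii Nu_i'},\qquad i\geq2 .
\end{equation}
The map $u_i\mapsto u_i'$ is $N$-M\"obius, with $|du_i'/du_i|=|\lambda_i-\lambda_1|/|w_i-w|^2$.

\begin{lem}\label{lem:rec}
Let $d\geq2$, and let $P'$ be formed from $w_2',\ldots,w_d'$ with $mw$ in place of $m$. With $E=\prod_{i\geq2}(w_i-w)$,
\begin{equation}\label{eq:rec}
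P=E\,(P'+\bar m\,P'^*),\qquad P^*=E\,w\,(m\,\Pi_{-1}P'+P'^*).
\end{equation}
\end{lem}

\begin{proof}
For every integer $j$,
\[
\frac{w_i^{[j+1]}}{w^{[j+1]}}-\frac{w_i^{[j]}}{w^{[j]}}=(w_i-w)\,\frac{w_i'^{\,[j]}}{w^{[j+1]}} .
\]
This is immediate for $j=0,1$, and raising $j$ by $2$ multiplies both sides by $\lambda_i/\lambda_1$. In $D(a,b)$, divide column $j$ by $w^{[j]}$, subtract from each column its predecessor, and expand along the first row. By the identity above, each remaining column consists of one term, except that a column bridging the gap at $b$ consists of two. Hence
\[
D(a,b)=E\,w^{[a]}\Bigl\{\frac{w^{[b+1]}}{w^{[b]}}\,D'(a,b)+D'(a,b-1)\Bigr\},
\]
where $D'$ is formed from $w_2',\ldots,w_d'$. The formula includes the cases $b=a$ and $b=a+d$. Write $C_j=D(j-1,2j-1)$, so that $C_j^*=D(j,2j)$. Then
\[
C_j=E\,\bigl(\bar w^{[j]}C_j'+w^{[j-1]}C_{j-1}'^*\bigr).
\]
Multiply by $\bar m^{[j]}$, which equals $\bar m\,m^{[j-1]}$ for $j\geq1$, and sum over $j$. This gives the first identity. The second follows by conjugation, because $\overline E\prod_{i\geq2}w_i=E\prod_{i\geq2}w_i'$.
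\end{proof}

Up to a constant, the factor $|E|^{-2}$ is the Jacobian of \eqref{eq:prime}. So conditioning on $w_1=w$ and passing to the primed variables acts as follows, the first rule coming from \eqref{eq:rec} with $P=A$:
\begin{equation}\label{eq:cond}
\Lc(A,m)\longmapsto\Lc(A',mw),\qquad
\Lc(P,\eta)\longmapsto\Lc\Bigl(P',\ \frac{\bar m+\eta w}{1+\eta mw\,\Pi_{-1}}\Bigr).
\end{equation}
The admissibility needed here is part of the next theorem.

\begin{thm}\label{thm:series}
Suppose that $|m|^2\Pi_{-i}\neq1$ for all $i$. Then $P$ is admissible and
\begin{equation}\label{eq:density}
c_{\lambda,m}(u)=\frac{\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\bigl|1-|m|^2\Pi_{-i}\bigr|}{|P(w_1,\ldots,w_d)|^2}
\end{equation}
is a density on $\T^d$. Its marginal on $S$ is $\Lc(A_S,m)$ if $|S|=d-1$, and $\Lc(A_S,0)$ if $|S|\leq d-2$. It belongs to $\W_d$ if $d\geq4$, or if $d\geq2$ and $m=0$.
\end{thm}

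\begin{proof}
We show by induction on $d$ that $P$ is admissible and that
\begin{equation}\label{eq:marg}
\int|P|^{-2}du_d=|A_{-d}+mA_{-d}^*|^{-2}\prod_{i<d}\frac{1}{|\lambda_d-\lambda_i|\,\bigl|1-|m|^2\Pi_{-i}\bigr|}.
\end{equation}
For $d=1$ we have $P=1+\bar m$ with $|m|\neq1$, and both statements hold. For $d\geq2$, the numbers $|m|^2\Pi_{-i}$, $i\geq2$, are the same in the primed system, so $P'$ is admissible. Since $|P'^*|^2=\Pi_{-1}|P'|^2$, equation \eqref{eq:rec} shows that $P$ is admissible. By \eqref{eq:rec}, the substitution $u_d\mapsto u_d'$ and \eqref{eq:tilt},
\[
\int|P|^{-2}du_d=\frac{\prod_{1<i<d}|w_i-w|^{-2}}{|\lambda_d-\lambda_1|\,\bigl|1-|m|^2\Pi_{-1}\bigr|}\int|P'|^{-2}du_d' .
\]
Also $A_{-d}+mA_{-d}^*=\prod_{1<i<d}(w_i-w)\,(A_{-d}'+mwA_{-d}'^*)$. So the induction hypothesis gives \eqref{eq:marg}.

By symmetry, the analogue of \eqref{eq:marg} holds for every variable. Next use \eqref{eq:tilt}, and then \eqref{eq:marg} repeatedly with $m=0$. This yields the remaining marginals and the normalizing constant. The bivariate density $\Lc(A,0)$ is \eqref{eq:w}, which lies in $\W_2$. Lemmas~\ref{lem:link} and~\ref{lem:adm} then give membership of $\Lc(A,0)$ by induction, next of $\Lc(A,m)$ in dimension at least three, and finally of $c_{\lambda,m}$ for $d\geq4$.
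\end{proof}

For $d=3$ we have $A=(\lambda_2-\lambda_3)w_1+(\lambda_3-\lambda_1)w_2+(\lambda_1-\lambda_2)w_3$. So $c_{\lambda,0}$ with $N=1$ is a TWCC \eqref{eq:twcc}.

\subsection{Two exceptional families}

For two or three variables, the parameter $m$ can be absorbed into the variables. Put $W_i=w_i/(1-m\lambda_i)$. Then
\begin{align}
A+mA^*&=(1-m\lambda_1)(1-m\lambda_2)\,(W_2-W_1) &&(d=2),\label{eq:two}\\
P&=\textstyle\prod_i|1-m\lambda_i|^2\,A(W_1,W_2,W_3) &&(d=3).\label{eq:threevar}
\end{align}
The first identity is immediate. After a column operation, the right side of the second is $\det(1+|m|^2\lambda_i^2,\ w_i-\bar m\lambda_iw_i,\ \lambda_i)$, which expands into the four terms of \eqref{eq:P}.

Now take four variables with density $\Lc(P,\eta)$. Condition one of them to have a generic value $w$, and let $S$ index the other three. By \eqref{eq:cond} and \eqref{eq:threevar}, the variables $W_i=w_i'/(1-mw\lambda_i)$, $i\in S$, have the density
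\begin{equation}\label{eq:M}
\Lc\bigl(A_S(W),M_S(w)\bigr),\qquad M_S(w)=\frac{\bar m+\eta w}{1+\eta mw\,\Pi_S}\prod_{i\in S}(1-mw\lambda_i).
\end{equation}
Here the numbers $|W_i|^2$ play the role of the $\lambda_i$. They are distinct, because
\[
|W_i|^{-2}-|W_j|^{-2}=(\lambda_i^{-1}-\lambda_j^{-1})(1-|mw|^2\lambda_i\lambda_j)\neq0 .
\]
We shall assemble the exceptional families from their marginals by means of the following lemma.

\begin{lem}\label{lem:glue}
Let $d\geq5$, and let $f_{-1},\ldots,f_{-d}\in\W_{d-1}$ agree on their common marginals. Suppose that, for each $l$ and generic $u_l$, the conditional densities $f_{-i}(\,\cdot\mid u_l)$, $i\neq l$, are the marginals of a member of $\W_{d-1}$. Then $f_{-1},\ldots,f_{-d}$ are the marginals of a member of $\W_d$.
\end{lem}

\begin{proof}
Work near a generic point of $\T^d$. For each triple of indices, the three bivariate distributions given the remaining coordinates are the marginals of a member of $\W_3$. By (C2) they determine the three products $\varepsilon_i\varepsilon_j$, and these are locally constant. Two triples that share a pair both avoid some index $l$, since $d\geq5$. Their products can then be read from the link of a single member of $\W_{d-1}$, so they agree on that pair. Hence one sign vector $\varepsilon$ serves all triples.

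Put $\omega=\sum\varepsilon_i\,du_i/f_{-i}$. Each coefficient of $\omega\wedge d\omega$ involves one triple, and it vanishes near our point by \eqref{eq:link}. By analyticity $\omega\wedge d\omega=0$ on $\T^d$. By the Frobenius theorem, $\omega=0$ defines an analytic foliation transverse to the $u_1$-circles, that is, a flat connection over $\T^{d-1}$.

On a coordinate torus $(u_1,u_j)$, the form $\omega$ is proportional to $d(\varepsilon_1F_1+\varepsilon_jF_j)$. Here $F_1,F_j$ are the conditional distribution functions given the other $d-2$ coordinates. So the leaves in this torus close up after one turn of each variable, and the holonomy is trivial. The leaf through $u$ therefore meets the circle $u_2=\cdots=u_d=0$ in a single point $(\varepsilon_1\Lambda(u),0,\ldots,0)$. The map $\Lambda$ is analytic, and $d\Lambda=f\omega$ with $f>0$. It has degree $\varepsilon_1$ in $u_1$. Being a function of $\varepsilon_1F_1+\varepsilon_jF_j$ on the torus $(u_1,u_j)$, it has degree $\varepsilon_j$ in $u_j$. This says that $\int f\,du_j=f_{-j}$ for all $j$. So $f$ has the given marginals and the link $\Lambda$, and Lemma~\ref{lem:link}(ii) applies.
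\end{proof}

\begin{thm}\label{thm:exc}
Each of the following systems is the system of $(d-1)$-variate marginals of a member of $\W_d$.
\begin{enumerate}
\item[(E5)] $d=5$ and $f_{-l}=\Lc(P_{-l},-|m|^2\lambda_l)$. Here $m\neq0$, $|m|^2\lambda_i\lambda_j\lambda_k\neq1$ for distinct $i,j,k$, and $|m|^4\lambda_l\Pi\neq1$ for all $l$.
\item[(E6)] $d=6$ and $f_{-l}=\Lc(P_{-l},0)$ with $m=-1$. Here $\Pi=1$ and $\lambda_i\lambda_j\neq1$ for $i\neq j$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:series} and Lemmas~\ref{lem:link} and~\ref{lem:adm}, the $f_{-l}$ lie in $\W_{d-1}$ and have the common marginals $\Lc(A_S,m)$, $|S|=d-2$. We check the remaining hypothesis of Lemma~\ref{lem:glue}. By symmetry it suffices to condition on a generic $w_1=w$.

In case (E5) let $I=\{2,3,4,5\}$. For $S=I\setminus\{l\}$ and $\eta=-|m|^2\lambda_l$, formula \eqref{eq:M} gives
\begin{equation}\label{eq:Mcommon}
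M_S(w)=\frac{\bar m\prod_{i\in I}(1-mw\lambda_i)}{1-m|m|^2\Pi_I\,w},
\end{equation}
which does not depend on $l$. So the four conditional densities are the marginals of a four-variate density \eqref{eq:density} in the variables $W_i$.

In case (E6), rule \eqref{eq:cond} turns $f_{-l}$ into $\Lc(P_{-l}',-1)$, where $P'$ has the parameter $m'=-w$. The other label of this density is $-\lambda_1\lambda_l=-|m'|^2\lambda_l$. So the five conditional densities form the system (E5) with the parameter $m'$. Its conditions reduce to $\lambda_i\lambda_j\neq1$.
\end{proof}

No change of coordinates moves these families into the series. Indeed, take a $(d-2)$-variate marginal and condition on all but two of its coordinates. By \eqref{eq:cond} and \eqref{eq:two}, the dependence parameter of the remaining pair is constant for \eqref{eq:density}, whereas for (E5) and (E6) it varies with the conditioning values.

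\section{The classification}\label{sec:class}

By Proposition~\ref{prop:unique}, each marginal is determined by the lower ones up to a circular density $h$. Two lemmas restrict $h$ when a further coordinate is present.

\begin{lem}\label{lem:h}
Let $f\in\W_d$ and $3\leq|S|\leq d-1$. Suppose that $f_S=\Lc(X,0)\,h(\Lambda)$, with $X$ admissible and $\Lambda$ as in Lemma~\ref{lem:adm}. Then $f_S=\Lc(X,\eta)$ for some $\eta$.
\end{lem}

\begin{proof}
Write $S=K\cup\{i,j\}$. By the proof of Lemma~\ref{lem:adm}, the reciprocal of $\int|X|^{-2}du_j$ lies in the span of $1,\cos Nu_i,\sin Nu_i$. So the distribution function $F_i$ of $U_i$ given $u_K$ is $N$-M\"obius, and likewise $F_j$. Neither depends on $h$. For fixed $u_K$ we have $\Lambda=G(\xi)$, where $\xi=\varepsilon_iF_i+\varepsilon_jF_j$ and $G$ is an orientation-preserving $N$-M\"obius map. The conditional density of $(U_i,U_j)$ is $g(\xi)F_i'F_j'$ with $g=h(G)G'$.

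The function $(G^{-1})'$ is not independent of $u_K$ on any open set. Otherwise, by analyticity, it would be one density $h_0$ for all $u_K$. By Lemma~\ref{lem:link}(ii) and (iii), $\Lc(X,0)h_0(\Lambda)$ would belong to $\W_{|S|}$. It would have $g\equiv1$ for every $u_K$, contrary to Lemma~\ref{lem:link}(i).

Choose $l\notin S$ and apply Theorem~\ref{thm:tri} to $(U_i,U_j,U_l)$ given generic $u_K$. It gives $1/g=a-b\cos(n\xi-\mu)$, with $a,b>0$ and a locally constant integer $n\geq1$. Take two nearby generic values of $u_K$, indexed $1$ and $2$, such that $\Gamma=G_1^{-1}\circ G_2$ is not a rotation. From $g_2=g_1(\Gamma)\Gamma'$ we obtain
\[
a_1-b_1\cos\{n\Gamma(\xi)-\mu_1\}=\Gamma'(\xi)\{a_2-b_2\cos(n\xi-\mu_2)\}.
\]
The map $\Gamma$ commutes with the shift by $2\pi/N$. If $N$ did not divide $n$, averaging over the multiples of this shift would give $a_1=a_2\Gamma'$, and $\Gamma$ would be a rotation. So $N$ divides $n$, and both sides are rational in $z=e^{\ii N\xi}$. Write $e^{\ii N\Gamma}=e^{\ii\vartheta}(z-\kappa)/(1-\bar\kappa z)$ with $0<|\kappa|<1$. At $z=\kappa$ the left side has a pole of order $n/N$, and the right side has at most a simple pole. Hence $n=N$. Thus $g$, and with it $h$, is an $N$-fold wrapped Cauchy density. Lemma~\ref{lem:adm} completes the proof.
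\end{proof}

We shall iterate the first rule in \eqref{eq:cond}. Conditioning on $u_K$ produces new variables $v_i$, $i\notin K$, with $|v_i|^2=\lambda_i$, and for $S\supset K$ it acts by
\begin{equation}\label{eq:condK}
\Lc(A_S,m)\longmapsto\Lc\bigl(A_{S\setminus K}(v),\,my\bigr).
\end{equation}
Here $y$ is the product of the successive conditioning values. Neither $v_i$ nor $y$ depends on $S$ or $m$, and generic $u_K$ give a dense subset of the circle $|y|^2=\Pi_K$.

\begin{lem}\label{lem:m}
Let $f\in\W_d$ and $3\leq k\leq d-1$. Suppose that $f_S=\Lc(A_S,0)$ whenever $|S|=k-1$. Then there is one $m\in\C$ such that $f_S=\Lc(A_S,m)$ whenever $|S|=k$.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:unique} and Lemma~\ref{lem:h}, each $k$-variate marginal is of the form $\Lc(A_S,\cdot)$. Fix $K$ with $|K|=k-2$. For $i,j\notin K$ let $m_{ij}=m_{ji}$ be a label of $f_{K\cup\{i,j\}}$. By \eqref{eq:condK} and \eqref{eq:two}, the conditional density of $(v_i,v_j)$ is proportional to $|\psi_{ij}(y)v_i-v_j|^{-2}$, where
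\[
\psi_{ij}(y)=\frac{1-m_{ij}y\lambda_j}{1-m_{ij}y\lambda_i}.
\]
At least three indices lie outside $K$. For generic $u_K$, Proposition~\ref{prop:line} therefore gives $R_i\in\C\setminus\{0\}$ such that these densities are proportional to $|R_iv_i-R_jv_j|^{-2}$. No reflection is needed here, since all pairs already have sign $+1$. The map $m_{ij}\mapsto\psi_{ij}(y)$ is a bijection of $\C\cup\{\infty\}$, so $\psi_{ij}(y)=R_i/R_j$ for one of the two labels. There are finitely many choices of labels and infinitely many $y$. Hence, for one choice,
\begin{equation}\label{eq:cocycle}
\psi_{ij}\psi_{jl}\psi_{li}\equiv1
\end{equation}
as rational functions of $y$, for all triples outside $K$.

Suppose that some $\psi_{ij}$ is constant. If $\psi_{jl}$ and $\psi_{li}$ were not, cancellation of their zeros and poles would give $m_{jl}=m_{li}$ and then $\lambda_i=\lambda_j$. So all the $\psi_{ij}$ are constant, and $0$ is a label of every $f_{K\cup\{i,j\}}$.

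Otherwise all $\psi_{ij}$ have degree one. Fix $i$. By \eqref{eq:cocycle} any two of the functions $\psi_{ij}$, $j\neq i$, share their zero or their pole. It follows that all share the pole or all share the zero. In the first case $m_{ij}$ does not depend on $j$. In the second case $m_{ij}\lambda_j$ does not depend on $j$, and so neither does the other label $1/(\bar m_{ij}\Pi_K\lambda_i\lambda_j)$. Switching all labels replaces each $\psi_{jl}$ by $\lambda_l/(\lambda_j\overline{\psi_{jl}})$ on $|y|^2=\Pi_K$, which preserves \eqref{eq:cocycle}. So we may assume the first case. Then \eqref{eq:cocycle} shows that all $m_{jl}$ are equal.

We have found a finite common label $m_K$ of all $k$-sets containing $K$. Let $K$ and $K'$ differ in one element. Since $d\geq k+1$, there are two $k$-sets $S,S'$ containing $K\cup K'$, and $\Pi_S\neq\Pi_{S'}$. If $m_K\neq m_{K'}$, then $\bar m_Km_{K'}\Pi_S=1=\bar m_Km_{K'}\Pi_{S'}$, which is impossible. So $m_K$ does not depend on $K$.
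\end{proof}

We can now state and prove our main result.

\begin{thm}\label{thm:main}
Let $d\geq3$, and let $f$ be a positive real-analytic density on $\T^d$ under which no two coordinates are independent. Then every pair of coordinates is Wehrly--Johnson given every set of the others, including the empty set, if and only if, after a change of coordinates,
\[
f=f_0\,h(\Lambda).
\]
Here $h$ is an arbitrary positive analytic circular density and $\Lambda$ is a link of $f_0$. For some $N\geq1$ and distinct $\lambda_i>0$, the density $f_0$ is one of the following:
\begin{enumerate}
\item[(i)] the density $c_{\lambda,m}$ in \eqref{eq:density}, where $|m|^2\Pi_{-i}\neq1$ for all $i$, and $m=0$ if $d=3$;
\item[(ii)] for $d=5$, the density constructed from the system {\rm(E5)} in Theorem~\ref{thm:exc};
\item[(iii)] for $d=6$, the density constructed from the system {\rm(E6)} in Theorem~\ref{thm:exc}.
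\end{enumerate}
\end{thm}

\begin{proof}
These densities lie in $\W_d$ by Theorems~\ref{thm:series} and~\ref{thm:exc} and Lemma~\ref{lem:link}.

Conversely let $f\in\W_d$, and use the coordinates of Proposition~\ref{prop:line}. A common factor in the $\lambda_i$ does not affect \eqref{eq:w}, so we may start with $\Pi=1$. By Proposition~\ref{prop:unique} it suffices to identify the $(d-1)$-variate marginals.

If $f_S=\Lc(A_S,0)$ for all proper subsets $S$, we are in case (i) with $m=0$. Otherwise let $k\geq3$ be the smallest size of a set for which this fails. By Lemma~\ref{lem:m}, all $k$-variate marginals are $\Lc(A_S,m)$ with one $m\neq0$, and in particular
\begin{equation}\label{eq:nonres}
|m|^2\Pi_S\neq1\qquad(|S|=k).
\end{equation}
If $k=d-1$ we are in case (i). So assume that $k\leq d-2$. By Theorem~\ref{thm:series}, Proposition~\ref{prop:unique} and Lemma~\ref{lem:h}, we have $f_V=\Lc(P_V,\eta_V)$ for every set $V$ of size $k+1$. The three arguments below do not use the normalization of $\Pi$, so they also apply to conditional distributions.

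\medskip
\emph{The case $k=3$.} Condition on a generic $w_1=w$. By \eqref{eq:M}, each triple $S$ of the other $d-1\geq4$ variables has density $\Lc(A_S(W),M_S(w))$, where $\eta=\eta_{S\cup\{1\}}$. By Lemma~\ref{lem:m}, these densities have a common label. By \eqref{eq:nonres} the map $\eta\mapsto M_S(w)$ is a bijection of $\C\cup\{\infty\}$, so it sends the two labels of $f_{S\cup\{1\}}$ onto the two labels of the conditional density. There are finitely many choices of labels and infinitely many $w$. Hence, for one choice, all the $M_S$ equal one rational function $M$.

Take four indices $I\subset\{2,\ldots,d\}$ and put $G(w)=M(w)/\prod_{i\in I}(1-mw\lambda_i)$. For $l\in I$, let $\eta_l$ be the chosen label for $S=I\setminus\{l\}$. Then
\begin{equation}\label{eq:G}
\frac{\bar m+\eta_lw}{1+\eta_lmw\,\Pi_{I\setminus\{l\}}}=(1-mw\lambda_l)\,G(w),
\end{equation}
where the left side is a non-zero constant if $\eta_l=\infty$. So $G$ has at most two poles, and some point $1/(m\lambda_l)$ is not one of them. For any such $l$ the left side of \eqref{eq:G} vanishes at that point. This forces
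\[
\eta_l=-|m|^2\lambda_l,\qquad G(w)=\frac{\bar m}{1-m|m|^2\Pi_I\,w}.
\]
By \eqref{eq:nonres} the pole of this $G$ is none of the four points $1/(m\lambda_l)$. Hence $\eta_l=-|m|^2\lambda_l$ for every $l\in I$. Also $M$ is given by \eqref{eq:Mcommon}, and its zeros in $\C$ are exactly these four points. If $d\geq6$, two choices of $I$ would contradict each other. Thus $d=5$. Since the index $1$ was arbitrary, the marginals of $f$ form the system (E5).

\medskip
\emph{The case $k=4$.} By \eqref{eq:cond}, conditioning on a generic $w_i=w$ gives the case $k=3$ with the parameter $mw$. Hence $d=6$. Let $V$ be the complement of an index $l$, and let $i\in V$. By the previous case and \eqref{eq:cond}, for generic $w$ the number
\[
\frac{\bar m+\eta_Vw}{1+\eta_Vmw\,\Pi_{V\setminus\{i\}}}
\]
equals $-|m|^2\lambda_i\lambda_l$ or the other label, which is $-1/(|m|^2\Pi)$. It is therefore constant in $w$. By \eqref{eq:nonres} this forces $\eta_V\in\{0,\infty\}$. We may take $\eta_V=0$, and the number is then $\bar m$. The equation $\bar m=-|m|^2\lambda_i\lambda_l$ holds for at most one $i$. So
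\begin{equation}\label{eq:six}
\bar m\,|m|^2\,\Pi=-1 .
\end{equation}
With $\Pi=1$ this gives $m=-1$, and the marginals of $f$ form the system (E6).

\medskip
\emph{The case $k\geq5$.} Condition on generic $u_K$ with $|K|=k-4$. By \eqref{eq:condK} this gives the case $k=4$ with the parameter $my$. By \eqref{eq:six}, $my$ is a negative real number for a dense set of $y$ on a circle centred at the origin. This is impossible.
\end{proof}

\begin{cor}\label{cor:twcc}
Let $f$ be a positive real-analytic density on $\T^3$ that depends only on the differences $u_i-u_j$ and has no independent pair. If each pair is WJ given the third angle, then, after rotating the coordinates, $f$ is a TWCC \eqref{eq:twcc} evaluated at $(Nu_1,Nu_2,Nu_3)$ for some $N\geq1$.
\end{cor}

\begin{proof}
The univariate marginals are uniform and the bivariate ones are WJ with sign $+1$. So $f\in\W_3$, and Proposition~\ref{prop:line} requires only rotations. By Theorem~\ref{thm:main}, $f=c_{\lambda,0}\,h(\Lambda)$. Since $A$ is a linear form, adding $s$ to all three angles leaves $c_{\lambda,0}$ unchanged and adds $s$ to $\Lambda$. Hence $h\equiv1$.
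\end{proof}

\begin{cor}\label{cor:ext}
If $f\in\W_d$, $d\geq2$, is a marginal of a member of $\W_{d+3}$, then $f=c_{\lambda,0}$ after a change of coordinates. For $d\geq5$, a member of $\W_{d+2}$ suffices.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:link}(iii) and Theorem~\ref{thm:series}, omitting two coordinates in case (i) of Theorem~\ref{thm:main} leaves $\Lc(A_S,0)$. So does omitting three coordinates in cases (ii) and (iii).
\end{proof}

\section{Discussion}\label{sec:disc}

We have found all positive analytic toroidal densities without independent pairs whose pairs keep the Wehrly--Johnson form under marginalization and conditioning. Within this class the choice made in \cite{KLLM24} was forced: no bivariate marginal can have a von Mises or cardioid binding density once $d\geq3$. Closure also limits the dependence. The $d(d-1)/2$ parameters $\rho_{ij}$ depend on only $d-1$ numbers, and no three angles can be exchangeable. A positive analytic model with freely adjustable pairwise dependence must therefore give up (W1).

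By Corollary~\ref{cor:ext}, the copulas $c_{\lambda,0}$ are, up to a change of coordinates, the only members of the class that extend to arbitrarily many angles. They are also easy to simulate. By \eqref{eq:cond}, the successively transformed variables $w_1,w_2',w_3'',\ldots$ are independent and uniform on their circles, so a random variate costs $O(d^2)$ inversions of \eqref{eq:prime}.

For the two exceptional families we have given the $(d-1)$-variate marginals in closed form, but not the joint density. The proof of Lemma~\ref{lem:glue} computes it: move $u_2,\ldots,u_d$ to zero one at a time along a leaf, each move being an $N$-M\"obius map of $u_1$, and put $f_0=|\partial_1\Lambda|\,f_{-1}$.

We have not classified densities that are merely smooth, nor those with independent pairs. The latter include further solutions of (W1), such as the copulas $h(\pm u_1\pm\cdots\pm u_d)$ of \cite{LZ25}.

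\begin{thebibliography}{99}
\bibitem{A93} V.~E. Adler. Recuttings of polygons. \emph{Funct. Anal. Appl.}, 27:141--143, 1993.
\bibitem{ACS99} B.~C. Arnold, E.~Castillo and J.~M. Sarabia. \emph{Conditional Specification of Statistical Models}. Springer, 1999.
\bibitem{BC02} T.~Bedford and R.~M. Cooke. Vines: a new graphical model for dependent random variables. \emph{Ann. Statist.}, 30:1031--1068, 2002.
\bibitem{CLC26} G.~Carri\`ere, A.~Lh\'eritier and F.~Cazals. Circula-based multivariate distributions on the flat torus, with applications in structural biology. arXiv:2605.12577, 2026.
\bibitem{HP11} M.~Huhtanen and A.~Per\"am\"aki. Orthogonal polynomials of the $\mathbb R$-linear generalized minimal residual method. arXiv:1111.5167, 2011.
\bibitem{I22} A.~Izosimov. Polygon recutting as a cluster integrable system. arXiv:2201.12503, 2022.
\bibitem{JPK15} M.~C. Jones, A.~Pewsey and S.~Kato. On a class of circulas: copulas for circular distributions. \emph{Ann. Inst. Statist. Math.}, 67:843--862, 2015.
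\bibitem{K09} S.~Kato. A distribution for a pair of unit vectors generated by Brownian motion. \emph{Bernoulli}, 15:898--921, 2009.
\bibitem{KLLM24} S.~Kato, C.~Ley, S.~Loizidou and K.~V. Mardia. The trivariate wrapped Cauchy copula. arXiv:2401.10824, 2024.
\bibitem{KP15} S.~Kato and A.~Pewsey. A M\"obius transformation-induced distribution on the torus. \emph{Biometrika}, 102:359--370, 2015.
\bibitem{LZ25} M.~Lalancette and R.~Zimmerman. A tractable family of smooth copulas with rotational dependence: properties, inference, and application. arXiv:2509.26635, 2025.
\bibitem{LL88} T.~Y. Lam and A.~Leroy. Vandermonde and Wronskian matrices over division rings. \emph{J. Algebra}, 119:308--336, 1988.
\bibitem{LLKM25} S.~Loizidou, C.~Ley, S.~Kato and K.~V. Mardia. Modelling toroidal and cylindrical data via the trivariate wrapped Cauchy copula with non-uniform marginals. arXiv:2511.10336, 2025.
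\bibitem{MCC96} P.~McCullagh. M\"obius transformation and Cauchy parameter estimation. \emph{Ann. Statist.}, 24:787--808, 1996.
\bibitem{SJ05} G.~S. Shieh and R.~A. Johnson. Inferences based on a bivariate distribution with von Mises marginals. \emph{Ann. Inst. Statist. Math.}, 57:789--802, 2005.
\bibitem{WJ80} T.~E. Wehrly and R.~A. Johnson. Bivariate models for dependence of angular observations and a related Markov process. \emph{Biometrika}, 67:255--256, 1980.
\bibitem{TPN25} An interpretable family of projected normal distributions and a related copula model for Bayesian analysis of hypertoroidal data. arXiv:2508.16432, 2025.
\end{thebibliography}

\end{document}
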